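# SEARCHING THE REGION OF UNCERTAINTY IN THREE DIMENSIONS: NEAREST NEIGHBORS IN SUBQUADRATIC SPACE AND SPANNING TREES BELOW $n^{4/3}$

Claude

*Autonomous unpublished manuscript*

After $n$ evaluations of a Lipschitz function of three variables, its maximum is confined to the complement of $n$ balls. We preprocess this region in $O(n^{2-\delta})$ expected time and space so that membership is decided exactly in $O(\log n)$ time. The same bounds hold for nearest neighbor queries in $R^3$ and extreme point queries in $R^4$. As a consequence, the cone envelope can be maximized over $n$ candidate points, and a Euclidean minimum spanning tree of $n$ points in $R^3$ can be found, in expected time $O(n^{4/3-\delta/10})$. The structures are static, and the algorithms are randomized and use real arithmetic. The absolute constant $\delta>0$ is extremely small.

*Key words:* Global Maximum, Region of Uncertainty, Nearest Neighbor, Minimum Spanning Tree, Convex Polytope.

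## 1. Introduction

Mladineo's algorithm [15] bounds a Lipschitz function from above by an envelope of cones. The part of the domain where this envelope reaches the best value found is the region of uncertainty. Comparing a candidate point with the envelope is a basic step of her method, and of later methods which sample that region by rejection [11]. For a constant function, her worst case, the comparison is a nearest neighbor query.

In the plane, logarithmic query time needs only linear storage. In three dimensions the region can have on the order of $n^2$ corners, and the known structures with logarithmic query time use storage $n^{2-o(1)}$ or more [5, 13]. With storage $m$ the known query time is about $n/\sqrt m$ [2, 12], so $n$ queries cost about $n^{4/3}$. The same exponent appears in the $O((n\log n)^{4/3})$ algorithm of Agarwal, Edelsbrunner, Schwarzkopf and Welzl [1] for bichromatic closest pairs and minimum spanning trees in $R^3$. To our knowledge, neither the exponent $2$ nor the exponent $4/3$ has been lowered for exact algorithms on arbitrary inputs. We lower both. One dimension higher, Erickson [9] proved an $\Omega(n^{4/3})$ bound for the corresponding halfspace problem in a restricted model of computation.

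The improvement is possible because nearly all vertices of a simple 4-polytope of nearly quadratic size lie in large grids. A search structure can then be shared along a whole row or column.

Section 2 states the search problem and the results we quote. Section 3 establishes the grid structure and describes the algorithm. Its cost is estimated in Section 4, and Section 5 gives the applications.

## 2. The search problem

Let $f$ have Lipschitz constant $K>0$ on a box $I^3\subset R^3$, and suppose it has been evaluated at arbitrary points $x_1,\dots,x_n$. Put
$$F_n(x)=\min_j\{K\|x-x_j\|+f(x_j)\},\qquad \phi_n=\max_j f(x_j).$$
The *region of uncertainty* is $\{x\in I^3\mid F_n(x)\ge\phi_n\}$.

Given a finite set $S\subset R^4$, an *extreme point query* specifies $u\ne0$ and asks for a point $p\in S$ maximizing $\langle p,u\rangle$. The usual lifting [4] reduces our problem to such queries. Fix a level $z$, ignore the indices with $f(x_j)>z$, and set
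$$r_j=(z-f(x_j))/K,\qquad p_j=(x_j,\ r_j^2-\|x_j\|^2).$$
Then
$$F_n(x)\ge z\iff \max_j\langle p_j,(2x,1)\rangle\le\|x\|^2,\tag{1}$$
and likewise with strict inequalities. If all $r_j$ are replaced by $0$, a maximizing index gives a nearest neighbor of $x$.

We count real arithmetic operations and allow random choices. All answers will be exact. We assume that no five points of $S$ lie on a hyperplane. Symbolic perturbation [7] arranges this, and a maximizer for the perturbed set is a maximizer for the original set.

The following results will be used.

**(T1)** For every $\varepsilon>0$, a set of $s$ points in $R^4$ can be preprocessed in expected time $O(s^{2+\varepsilon})$ so that extreme point queries take time $O(\log s)$ ([13]; see also [5]).

**(T2)** A 3-polytope with $s$ edges can be preprocessed in time $O(s\log s)$ so that its intersection with a line is found in time $O(\log s)$ [6].

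**(T3)** There is an absolute constant $c_0$ with the following property [12]. For fixed $q$, any $s\ge q$ points in $R^4$ can be divided in linear time into classes of between $s/q$ and $2s/q$ points, each enclosed in a simplex. Every hyperplane with at most $s/q$ of the points on one of its open sides crosses at most $c_0\sqrt q$ of these simplices.

**(T4)** For fixed $h$, a subset of $\{1,\dots,n\}^h$ containing no product of $h$ two-element sets has $O(n^{h-2^{1-h}})$ members [8].

**(T5)** For $r\ge2$, every set of $n$ points in $R^4$ has a subset of size $O(r\log r)$ meeting each open halfspace that contains at least $n/r$ of the points [10].

## 3. Grids and the algorithm

We first bound the number of edge-disjoint triangular faces of a 4-polytope, beginning with a special case.

Write points of $R^4$ as $(\xi,\eta^1,\eta^2)$ with $\xi\in R^2$. Let $A,B,C$ be finite sets such that no line of the $\xi$-plane meets the projections of all three convex hulls. A *separated system* is a family $T\subset A\times B\times C$ with two properties:

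- Any two triples share at most one point.
- For each $t\in T$ there is an affine function $y_t=\eta^1+\tau_t\eta^2+u_t(\xi)$ which vanishes on the three points of $t$ and is positive on the rest of $A\cup B\cup C$.

We call $\tau_t$ the *time* of $t$.

Triangles with one vertex in each projected hull are nondegenerate, so they all have the same orientation. Each projected hull is disjoint from the projected hull of the other two sets together. We may therefore fix an affine function $g(\xi)$ which is negative on $A$ and positive on $B\cup C$.

Distinct triples have distinct times. Indeed, if $\tau_s=\tau_t$, then $y_t-y_s$ depends only on $\xi$. It is nonnegative on $s$ and nonpositive on $t$, so it has a zero in each hull and vanishes identically.

If the time of $s$ lies between those of $t$ and $t'$, then for some $0<\mu<1$ the function
$$d=\mu y_t+(1-\mu)y_{t'}-y_s\tag{2}$$
depends only on $\xi$. It is nonnegative on the three points of $s$.

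Let $t(b,c)$ denote the triple containing $b$ and $c$, if there is one. A *partner* of a two-element set $\{b,b'\}\subset B$ is a point $c\in C$ for which $t(b,c)$ and $t(b',c)$ both exist. For partners, write $c<c'$ if both triples of $c$ precede both triples of $c'$ in time. A partner $c$ is *inner* if $c'<c<c''$ for some partners $c',c''$.

**Proposition 3.1.** *The elements of a two-element subset of $B$ can be named $b^-,b^+$ so that the functional*
$$\Lambda(y)=\frac{y(b^-)}{g(b^-)}-\frac{y(b^+)}{g(b^+)}$$
*has the following property. If $c,c^*$ are inner partners, $t'$ contains $c$, and $t(b^+,c^*)$ lies between $t(b^-,c)$ and $t'$ in time, then $\Lambda(y_{t'})>0$. The same holds with $B$ and $C$ interchanged.*

**Proof.** Let the subset be $\{b,b'\}$, and assume it has an inner partner. Geometric statements below refer to the $\xi$-plane.

If $c$ is inner and $s=t(b',c)$, then
$$b\text{ is not in the closed triangle }s.\tag{3}$$
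To see this, apply (2) to triples of $b$ before and after $s$. The resulting $d$ is nonnegative on the triangle, while $d(b)=-y_s(b)<0$. Statement (3) also holds with $b,b'$ interchanged. In particular, $b$ and $b'$ span a line $\ell$.

All inner partners lie strictly on one side of $\ell$. This is clear if $\ell$ misses $\operatorname{conv}C$. Otherwise $\ell$ misses $\operatorname{conv}A$, and it meets $\operatorname{conv}(A\cup C)$ in a segment $J$ disjoint from $[b,b']$. Say $b$ lies between $b'$ and $J$. If an inner partner $c$ were not strictly on the side of $A$, the side $ac$ of the triangle $t(b',c)=(a,b',c)$ would meet $J$. The triangle would then contain $b$, contrary to (3).

We can thus choose the names so that $(b^-,b^+,c)$ has the common orientation of the triangles $(a,b,c)$, for every inner partner $c$.

Now let $t=t(b^-,c)$ and $s=t(b^+,c^*)=(a,b^+,c^*)$, and form $d$ by (2). Since $d(c)\le0\le d(c^*)$, there is $\bar c\in[c,c^*]$ with $d(\bar c)=0$. In barycentric coordinates write
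$$b^-=\alpha a+\beta b^++\gamma\bar c.$$
The orientations give $\alpha,\beta>0$, and they do so also when $\bar c$ is replaced by $c^*$. The sign of $\gamma$ is unchanged by this replacement, because $\operatorname{conv}C$ lies on one side of the line $ab^+$. Hence $\gamma<0$ by (3). Consequently
$$d(b^-)\ge\beta d(b^+)\ge0,\qquad 0<g(b^-)<\beta g(b^+),$$
and so $\Lambda(d)\ge0$. Since $\Lambda(y_s)>0$ and $\Lambda(y_t)<0$, equation (2) gives $\Lambda(y_{t'})>0$. ∎

**Proposition 3.2.** *A separated system cannot have two-element sets $B_1,B_2,B_3\subset B$ and $C_1,C_2,C_3\subset C$, and time intervals $W_{ij}$, such that for all $i,j$:*

(i) *$W_{ij}$ is disjoint from $W_{i'j}$ and $W_{ij'}$ for $i'\ne i$ and $j'\ne j$;*

(ii) *the four triples $t(b,c)$, $b\in B_i$, $c\in C_j$, exist and have times in $W_{ij}$;*

(iii) *$B_i$ has partners $c^1,\dots,c^4$ whose triples with $B_i$ have times in $W_{ij}$, with $c^1<c^2<c<c^3<c^4$ for both $c\in C_j$, and the same holds with $B_i$ and $C_j$ interchanged.*

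**Proof.** Suppose these objects exist. Let $\Lambda_i$ and $\Lambda'_j$ be the functionals of Proposition 3.1 for $B_i$ and $C_j$.

Let $t'=t(b,c)$ be one of the four triples in (ii), and let $i'\ne i$. Then $c$ is an inner partner of $B_{i'}$, and the time of $t'$ is outside $W_{i'j}$. One of the partners $c^2,c^3$ belonging to $W_{i'j}$ can therefore serve as $c^*$ in Proposition 3.1. Thus $\Lambda_{i'}(y_{t'})>0$. Similarly $\Lambda'_{j'}(y_{t'})>0$ for $j'\ne j$.

On these four triples, $(\Lambda_i,\Lambda'_j)$ takes all four strict sign patterns. Some convex combination $y_{ij}$ of their functions is therefore annihilated by $\Lambda_i$ and $\Lambda'_j$, while the other four functionals are positive on it.

The affine functions on $R^4$ form a 5-dimensional space. All six functionals vanish at $g$, and all are positive at the function of one fixed triple with pattern $(+,+)$. Scale them to equal $1$ there. They become six points of a 3-dimensional affine space, distinct by their sign patterns. The function $y_{ij}$ exposes $[\Lambda_i,\Lambda'_j]$ as an edge of their convex hull. The graph of a polytope of dimension at most three then contains $K_{3,3}$, contradicting planarity. ∎

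This use of planarity was suggested by the counting of tangencies and lenses among pseudo-circles [3].

**Proposition 3.3.** *A separated system with $|A|,|B|,|C|\le n$ has $O(n^{2-\delta_1})$ triples, where $\delta_1=2^{-90}/100$.*

**Proof.** Let $n$ be large, let $Q=\lfloor n^{2^{-90}}\rfloor$ and $D=200$, and suppose there are at least $2n^2Q^{-1/100}$ triples. Keep $m\ge n^2Q^{-1/100}$ of them, with $m$ divisible by $Q^{24}$. For $0\le h\le24$, cut the time order into $Q^h$ equal *blocks of level $h$*. Each block of level less than $24$ has $Q$ children.

For a triple $t$ and a letter $X\in\{A,B,C\}$, let $d_X^h(t)$ count the triples in the level-$h$ block of $t$ which contain its $X$-point. Say that $X$ *splits* at level $h$ if $d_X^h(t)\le Q^{-1/8}d_X^{h-1}(t)$. A block is *rich* for a point $p$ if it contains at least the fraction $1/(DQ)$ of the triples of $p$ in its parent.

Call $t$ *typical* if the following hold for all letters $X\ne Y$ and all $1\le h\le24$:

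(a) $d_X^0(t)\ge m/(Dn)$.

(b) The level-$h$ block of $t$ is rich for its $X$-point.

(c) $d_X^{24}(t)\,d_Y^{24}(t)\le Dm/Q^{24}$.

(d) If $X$ splits at level $h$, then the level-$h$ block of $t$ has two earlier and two later siblings which are rich for its $X$-point.

Each instance of (a) or (b) fails for at most $m/D$ triples. So does each instance of (c). Indeed, distinct triples use distinct pairs, so the sum of $d_X^{24}d_Y^{24}$ over a level-$24$ block of $M$ triples is at most $M^2$.

A triple satisfying (b) but failing (d) lies in one of the first two or last two rich children. That child holds at most the fraction $Q^{-1/8}$ of the triples of the point in the parent. There are $O(mQ^{-1/8})$ such triples. Since (a)–(c) have 78 instances, at least $m/2$ triples are typical.

For a typical triple put $e_X^h=\log_Q(d_X^{h-1}/d_X^h)$. By (b), $0\le e_X^h\le1+o(1)$. By (a) and (c),
$$\sum_h(e_X^h+e_Y^h)\ge\log_Q\frac{mQ^{24}}{D^3n^2}\ge23.99-o(1).$$
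The sum of all the $e_X^h$ therefore exceeds $35.9$. A level at which at most one letter splits contributes at most $5/4+o(1)$. If there were at most three other levels, the sum would be at most $21\cdot\frac54+9+o(1)=35.25+o(1)$. So at least four levels have two splitting letters, and two of these levels have the same pair of letters.

After renaming the letters, we obtain levels $h<h'$ and a family $T'$ of at least $m/2000$ typical triples for which $B$ and $C$ split at both levels.

Two applications of Hölder's inequality give at least
$$(|T'|/n^2)^9n^6=\Omega(n^6Q^{-0.09})$$
sequences $(b_1,b_2,b_3,c_1,c_2,c_3)$ with all nine $t(b_i,c_j)$ in $T'$. On $T'$ we have $d_B^h,d_C^h\le nQ^{-1/8}$. Hence only $O(n^6Q^{-1/8})$ of these sequences have two triples with the same $i$, or the same $j$, in one level-$h$ block. Discard them. At least $n^6/Q$ sequences remain.

Extend each remaining sequence as follows. For each $t(b_i,c_j)$, take the four siblings at level $h'$ given by (d) for $b_i$. In each, in time order, choose a triple of $b_i$ and append its $C$-point. Do the same for $c_j$, appending $B$-points. By (a) and (b), each choice can be made in at least $m/(Dn(DQ)^{24})\ge n/Q^{25}$ ways.

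This gives at least $n^{78}Q^{-1801}$ sequences of 78 points, each involving 81 triples. Classify them by the level-$h'$ blocks of these triples. There are at most $Q^{1944}$ classes, so one has at least $n^{78}Q^{-3745}$ members. As $3745\cdot2^{-90}<2^{-77}$, by (T4) this class contains a product of 78 two-element sets.

Take the first six of these sets as the $B_i$ and $C_j$. Take one element of each other set as a partner. Let $W_{ij}$ be the time span of the level-$h$ block containing the triples between $B_i$ and $C_j$. These objects contradict Proposition 3.2. ∎

**Theorem 3.1.** *A family of pairwise edge-disjoint triangular faces of a simplicial 4-polytope with $n$ vertices has $O(n^{2-\delta_0})$ members, where $\delta_0=\delta_1/31$.*

**Proof.** Let $r=\lceil n^{\delta_1/31}\rceil$. Take a subset $R$ of the vertices as in (T5), enlarged if necessary to span $R^4$. A vertex outside $R$ lies beyond some facet of $\operatorname{conv}R$, and fewer than $n/r$ vertices lie beyond that facet. There are $O(|R|^2)$ facets. For each vertex in $R$ use a supporting function.

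We obtain a set $G$ of $O(r^3)$ linear functions such that every vertex $p$ has fewer than $n/r$ vertices below it for some $g_p\in G$. Perturb these functions so that each takes distinct values on the vertices. For each of them, sort the vertices and cut the list into at most $r^4$ runs of length at most $\lceil n/r^4\rceil$.

Discard a triangle if two of its vertices share a run for some function in $G$. Discard it also if one of its vertices $p$ is not the lowest of the three for $g_p$. Only $O(n^2/r)$ pairs can cause either event, so by edge-disjointness $O(n^2/r)$ triangles are lost.

In a remaining triangle, $p$ is never the middle vertex for $g_p$. Hence two functions $g',g''\in G$ give different middle vertices. Classify the triangles by such a pair and by the six runs containing their vertices. There are $O(r^{30})$ classes.

Within a class put $\xi=(g',g'')$. The three vertex sets $A,B,C$ project into three rectangles whose ranges are disjoint in each coordinate. No line meets all three, since three collinear points would have the same middle point in both coordinates.

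Complete $\xi$ to coordinates $(\xi,\eta^1,\eta^2)$. The supporting function of a triangle cannot depend on $\xi$ alone, since it vanishes at three points with non-collinear projections. Divide the class into four according to which $\eta$-coefficient is nonzero and what sign it has. After exchanging or negating the $\eta$-coordinates and scaling, each part is a separated system. Proposition 3.3 bounds the total by
$$O(n^2/r+r^{30}n^{2-\delta_1})=O(n^{2-\delta_0}).\qquad ∎$$

Let $P$ be a simple 4-polytope. A *grid of radius $L$* centered at a vertex $v$ is an array of vertices $v_{ij}$, $|i|,|j|\le L$, with $v_{00}=v$, such that:

- $v_{ij},v_{i+1,j},v_{i+1,j+1},v_{i,j+1}$ are, in order, the vertices of a quadrilateral 2-face;
- each of the sequences $(v_{i0})$ and $(v_{0j})$ runs consecutively around a 2-face with at least $L$ vertices.

The entries of the array need not be distinct.

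**Proposition 3.4.** *Let $P$ be a simple 4-polytope with at most $n$ facets.*

(i) *Only $O(n^{2-\delta_0})$ of its 2-faces have an odd number of vertices.*

(ii) *For any integer $L\ge1$ and any set $Z$ of vertices, all but $O(L^2(n^{2-\delta_0}+|Z|))$ vertices are centers of grids of radius $L$ avoiding $Z$.*

**Proof.** We work in the simplicial polar of $P$. Vertices of $P$ become tetrahedra, and a 2-face with $k$ vertices becomes an edge of *degree* $k$, that is, an edge in $k$ tetrahedra. Let $E$ consist of the edges of a maximal family of edge-disjoint triangles. Every triangle has an edge in $E$, and $|E|=O(n^{2-\delta_0})$ by Theorem 3.1.

A triangle with two $E$-edges at $p$ gives an edge between two $E$-neighbors of $p$ in the link of $p$, which is planar. So there are at most $\sum_p3\deg_E(p)=6|E|$ such triangles, lying in at most $12|E|$ tetrahedra. In any other tetrahedron each triangle has exactly one $E$-edge. Such a tetrahedron has exactly two $E$-edges, and they are opposite. Call it *paired*.

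Suppose $ab\notin E$ lies only in paired tetrahedra. Then the vertices of its link are joined in $E$ alternately to $a$ and to $b$, so its degree is even. This proves (i).

Let $f_1$ and $f_3$ be the numbers of edges and tetrahedra. Euler's relation gives $f_1\ge f_3$. Each tetrahedron has at most four edges outside $E$. Therefore
$$\sum_{e\notin E}(\deg e-4)\le4f_3-4(f_1-|E|)\le4|E|.$$
Negative terms come only from the $O(|E|)$ edges of degree three. Also $k\le5(k-4)$ for $k\ge5$. Hence the degrees of the edges outside $E$ of degree other than four sum to $O(|E|)$. Call a tetrahedron *regular* if it is paired and its four edges outside $E$ have degree four. All but $O(|E|)$ tetrahedra are regular.

Define permutations $\sigma,\pi$ of the ordered tetrahedra by
$$\sigma(a,a';b,b')=(a',a'';b,b'),\qquad \pi(a,a';b,b')=(a,a';b',b''),$$
where $a''$ is the new vertex across the triangle $a'bb'$ and $b''$ is the new vertex across $aa'b'$. A *frame* is an ordered regular tetrahedron with $aa',bb'\in E$. If the image of a frame under $\sigma^{\pm1}$ or $\pi^{\pm1}$ is regular, it is a frame. For a frame $w$ the edge $a'b'$ has degree four, so $\sigma\pi w=\pi\sigma w$, and $w,\sigma w,\pi\sigma w,\pi w$ surround that edge.

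For a frame $w$ put $w_{ij}=\pi^j\sigma^iw$, $|i|,|j|\le L$. Each map $\pi^j\sigma^i$ is injective. So for all but $O(L^2(|E|+|Z|))$ frames, every $w_{ij}$ is regular and outside $Z$. Then every $w_{ij}$ is a frame. The identity $w_{i+1,j}=\sigma w_{ij}$ holds for $j=0$, and by commutation it holds for $j+1$ exactly when it holds for $j$. Thus the array has the required quadrilaterals.

Its two central lines run around $bb'$ and $aa'$. Only $O(L|E|)$ frames contain an $E$-edge of degree less than $L$. This proves (ii). ∎

Nevo, Santos and Wilson [16] construct simple 4-polytopes with $\Omega(n^{3/2})$ triangular 2-faces, so the exponent in (i) cannot be lowered below $3/2$.

We can now describe the algorithm. Sampling and conflict lists are due to Clarkson [5]. The new feature is the sharing in Steps 2 and 3.

Let $|S|=n$ be large. Choose five points of $S$ and move the origin to their centroid. For $R\subset S$ containing these five points,
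$$P(R)=\{x\mid\langle p,x\rangle\le1\text{ for all }p\in R\}$$
is a simple polytope with the origin in its interior. Put $k=\lceil n^{\delta_0/9}\rceil$ and $L=2k^2$.

*Step 1.* Form $R$ from the five points by adding every other point independently with probability $1/k$. Construct $P(R)$. Apply (T1) to $R$ and (T2) to the facets of $P(R)$. For each vertex $v$ compute the *conflict list*
$$H(v)=\{p\in S\mid\langle p,v\rangle>1\}.$$

*Step 2.* On each 2-face with at least $L$ vertices, divide the vertices into consecutive *arcs* of between $L/2$ and $L$ vertices. For each arc $\Gamma$ form $H(\Gamma)=\bigcap_{v\in\Gamma}H(v)$, and apply (T1) to this set.

*Step 3.* A vertex $v$ lies in at most six arcs. Call it *covered* if $H(v)$ is the union of their sets $H(\Gamma)$. For each vertex which is not covered, apply (T1) to $H(v)$ itself.

To answer a query $u$, first find a maximizer $p_0$ in $R$. The point $x=u/\langle p_0,u\rangle$ lies on the facet of $P(R)$ belonging to $p_0$. Extend the ray from a fixed vertex of that facet through $x$ to a 2-face, using (T2). Then extend the ray from a fixed vertex of that 2-face through the new point to an edge, using binary search. This expresses $x$ as a convex combination of at most four vertices.

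A point $p$ better than $p_0$ satisfies $\langle p,x\rangle>1$, so it belongs to $H(v)$ for one of these four vertices. We query the at most 24 stored sets which make up these lists and return the best point seen. The answer is exact and takes time $O(\log n)$.

## 4. Effectiveness of the search

Put $\delta=\delta_0/10$. Our estimates give $\delta>2^{-105}$, and no attempt has been made to improve this value.

**Theorem 4.1.** *A set of $n$ points in $R^4$ can be preprocessed in expected time and space $O(n^{2-\delta})$ so that each extreme point query takes time $O(\log n)$.*

**Proof.** We first count the vertices which are not covered.

A *corner* is a pair $(p,\Phi)$, where $\Phi$ is a quadrilateral 2-face of $P(R)$ and $p$ lies in the conflict lists of exactly one or three of its vertices. In $P(R\cup\{p\})$ the face $\Phi$ becomes a pentagon or a triangle, with one edge cut out by $p$.

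Let $N(R,p)$ count the triangular and pentagonal 2-faces of $P(R)$ which meet the hyperplane of $p$ in an edge. Each face is counted for at most five points $p\in R$. By Proposition 3.4(i), $\sum_{p\in R}N(R,p)=O(n^{2-\delta_0})$ for every $R$. Summing over the points subject to sampling, the expected number of corners is at most
$$\sum_p\mathbf E\big[1_{p\notin R}\,N(R\cup\{p\},p)\big]=(k-1)\sum_p\mathbf E\big[1_{p\in R}\,N(R,p)\big]=O(kn^{2-\delta_0}).$$

Let $Z$ contain the vertices of all quadrilaterals occurring in corners. Suppose $v$ is the center of a grid of radius $L$ avoiding $Z$, and let $p\in H(v)$. Set $\chi_{ij}=1$ if $p\in H(v_{ij})$ and $\chi_{ij}=0$ otherwise. The sum of $\chi$ around each quadrilateral is even, so
$$\chi_{ij}\equiv\chi_{i0}+\chi_{0j}+\chi_{00}\pmod 2.$$
If neither $(\chi_{i0})$ nor $(\chi_{0j})$ were constant, the values of $\chi$ would alternate around some quadrilateral. A halfspace cannot produce this pattern, because the diagonals of the quadrilateral cross.

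Thus $\chi$ equals $1$ along one whole central line of the grid. That line contains an arc $\Gamma$ through $v$, and $p\in H(\Gamma)$. So $v$ is covered. By Proposition 3.4(ii), the expected number of vertices not covered is
$$O(L^2kn^{2-\delta_0}).\tag{4}$$

We now add up the costs. The polytope $P(R)$ has $M=O(|R|^2)$ vertices, so $\mathbf EM=O(n^2/k^2)$. It can be constructed facet by facet in time $O(|R|^2\log n)$. This construction, (T2), and (T1) for $R$ with small $\varepsilon$ take expected time $O(n^2/k)$.

All conflict lists have at most $k'=20k\ln n$ members, except with probability at most $n^4e^{-k'/k}=n^{-16}$. This is because a vertex is determined by four points, and no point of its list may have been sampled. The exceptional event costs $O(n^5)$ and can be ignored.

To compute the lists, maximize $\langle p,x\rangle$ over $P(R)$ for each $p$, in time $O(|R|)$ [14]. The vertices with $\langle p,v\rangle>1$ form a connected subgraph, which we explore from the maximizer. Treating the points in a fixed order produces sorted lists. The lists, their intersections, and the tests of Step 3 cost $O(n|R|+Mk')$, with expectation $O(n^2k^{-1}\log n)$.

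There are $O(M/L)$ arcs, and each application of (T1) in Steps 2 and 3 costs $O(k'^3)$. By (4), these applications have expected cost
$$O\Big(\Big(\frac{n^2}{k^2L}+L^2kn^{2-\delta_0}\Big)k^3\log^3n\Big)=O\Big(\Big(\frac{n^2}{k}+k^8n^{2-\delta_0}\Big)\log^3n\Big)=O(n^{2-\delta}).\qquad ∎$$

We next place this structure at the leaves of Matoušek's partition tree [12].

**Theorem 4.2.** *Let $\varepsilon>0$ and $1\le s\le n$. A set of $n$ points in $R^4$ can be preprocessed in expected time $O(n^{1+\varepsilon}s^{1-\delta})$ so that any given extreme point query takes expected time $O(n^\varepsilon\sqrt{n/s})$. In particular, $n$ given queries can be answered in total expected time $O(n^{4/3-\delta/9})$.*

**Proof.** We first decide whether an open halfspace contains a point of $S$. Apply (T3) recursively, with a large constant $q$, until the classes have at most $\max(s,q)$ points. Apply Theorem 4.1 to these classes. The expected cost is $O(n\log n+ns^{1-\delta})$.

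At an internal node, answer yes if a simplex lies inside the halfspace. Answer yes also if its boundary crosses more than $c_0\sqrt q$ simplices, since by (T3) this cannot happen for an empty halfspace. Otherwise continue in the crossed simplices. At a leaf make one extreme point query.

The depth is at most $1+\log(n/s)/\log(q/2)$. For large $q$, the number of nodes visited is therefore $O((n/s)^{1/2+\varepsilon/2})$.

To find a maximizer, put $S$ in random order and build a balanced binary tree on that order. Give each node the structure just described for its points. Starting from the first point, repeatedly find the earliest point with a strictly larger value of $\langle p,u\rangle$. Each such step is a descent using $O(\log n)$ halfspace tests. The points found are the records of a random sequence, so their expected number is $O(\log n)$. This proves the first statement.

Finally take $s=n^{1/(3-2\delta)}$. Both the preprocessing and the $n$ queries then have exponent $\frac43-\frac{\delta}{9-6\delta}+\varepsilon$, which is less than $\frac43-\frac\delta9$ for small $\varepsilon$. ∎

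## 5. Applications in three dimensions

**Theorem 5.1.** *The following hold for arbitrary real data in $R^3$.*

(i) *After expected preprocessing time and space $O(n^{2-\delta})$, membership in the region of uncertainty left by $n$ evaluations can be decided in time $O(\log n)$. The same bounds hold for exact nearest neighbor queries among $n$ points.*

(ii) *The maximum of $F_n$ over $n$ given candidate points can be found in expected time $O(n^{4/3-\delta/10})$.*

(iii) *A closest red–blue pair among $n$ colored points, and a Euclidean minimum spanning tree of $n$ points, can be found in expected time $O(n^{4/3-\delta/10})$.*

**Proof.** Part (i) follows from Theorem 4.1 and (1), with $z=\phi_n$.

For (ii), choose a remaining candidate at random and compute its value $z$ of $F_n$ directly. Use the strict form of (1) and Theorem 4.2 to retain only the candidates with $F_n>z$. Repeat until none remain. Each round removes at least half of the candidates in expectation, so the expected number of rounds is $O(\log n)$. The last value $z$ is the maximum.

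For (iii), Theorem 4.2 gives every red point its nearest blue point, and hence a closest pair. For the spanning tree we use the standard reduction through Borůvka's algorithm (compare [1]).

Number the components of the current forest in binary. For each digit, color the points by that digit and find for each point its nearest point of the other color. Different components differ in some digit. So $O(\log n)$ applications of Theorem 4.2 give a shortest edge leaving every component.

Add these edges. Any cycle they form among the components consists of edges of equal length, and we omit one edge of it. The resulting forest is still contained in a minimum spanning tree and has at most half as many components. The total expected time is $O(n^{4/3-\delta/9}\log^2n)=O(n^{4/3-\delta/10})$. ∎

In (i) the level $\phi_n$ is fixed at preprocessing. We do not obtain the value $F_n(x)$ in logarithmic time when the heights $f(x_j)$ differ. The value of $\delta$ is also far too small to matter in computation. The results show that $2$ and $4/3$ are not the true exponents of these problems, and they leave the true exponents open.
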